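# THE LINEAR SYMMETRIES OF LOCAL SCORING RULES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Riemannian metric on the outcome space yields a strictly proper local scoring rule that needs no normalising constant and respects every isometry. We ask how much more linear symmetry such a rule can have. We admit every translation-invariant rule on $\mathbb R^n$ that is a continuous function of finitely many logarithmic derivatives of the density. Propriety is required over the smooth positive densities with exponential tails and bounded logarithmic derivatives.

An invertible linear map preserves the divergence of some strictly proper rule of this kind if and only if its eigenvalues have modulus one and its nilpotent part does not have rank one. In particular, a fourth-order rule on $\mathbb R^3$ has symmetries that preserve no Riemannian metric. We also find all completely reducible groups that can preserve such a divergence up to scale. It follows that no strictly proper rule of this kind, whatever its order, is Lorentz invariant, or respects independent changes of unit in two coordinates.

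## 1. Introduction

Let the outcome space be $\mathbb R^n$. Let $\mathcal P$ be the class of distributions $P$ with a smooth positive density $p$ that decays exponentially and has every ratio $\partial^\alpha p/p$ bounded. We use the following terms.

**Rule:** a scoring rule $S(x,Q)=s[q](x)$, where, for smooth positive $F$,
$$s[F]:=s\big((\partial^\alpha F/F)_{1\le|\alpha|\le m}\big),$$
the *order* $m$ is finite, and $s$ is an everywhere defined continuous function. Subtracting a constant, we take $s(0)=0$.

**Divergence:** $d(P,Q):=S(P,Q)-S(P,P)$, where $S(P,Q):=\mathrm E_P S(X,Q)$. The rule is *proper* if $d\ge0$ on $\mathcal P\times\mathcal P$, and *strictly proper* if in addition $d(P,Q)>0$ for $P\ne Q$.

**Symmetry:** an invertible matrix $A$ for which $d(P^A,Q^A)\equiv\chi\,d(P,Q)$, with some *multiplier* $\chi=\chi(A)>0$. Here $P^A$ has density $|\det A|\,p(Ax)$. The symmetry is *exact* if $\chi=1$.

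A rule is thus local, translation invariant, and computable without the normalising constant of $q$. Minimum score estimation commutes with each of its symmetries.

The basic example is the second-order rule of Hyvärinen [7]. Dawid and Lauritzen [2, § 3] showed that it can be defined from any Riemannian metric. Could a rule of higher order be built from other data, such as an indefinite metric, a volume form, or coordinate axes without units? In the flat case such a rule would inherit the symmetries of those data. We prove the following.

- $A$ is an exact symmetry of some strictly proper rule if and only if its eigenvalues have modulus one and its nilpotent part does not have rank one (Theorem 4.1).
- A completely reducible group consists of exact symmetries of some strictly proper rule if and only if it preserves an inner product. Allowing multipliers adds only one parameter of possibly anisotropic dilation (Theorem 5.2).
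- For $n\ge2$, none of the three structures just mentioned supports a strictly proper rule (Corollary 5.3).

Local rules of all even orders on the line were constructed in [11], and those of order two were studied in [3]. That score matching is not invariant under transformations of the data is noted in [4, § 2.2]. The closest earlier result we know is that of Kanamori and Fujisawa [9], from whom we take the notion of symmetry. They characterise the affine invariant members of a class of scores that involve no derivatives of the density. Our negative results cover all orders at once, and assume neither differentiability of $s$ nor any formula for it.

## 2. Mean divergence

Throughout §§ 2 and 3, $S$ is a proper rule of order $m$.

**Lemma 2.1.** *If $A$ is a symmetry, then $s[F\circ A]=\chi\,s[F]\circ A$ for every smooth positive $F$.*

*Proof.* Put $T_Q(x):=s[q\circ A](A^{-1}x)-\chi s[q](x)$, a bounded continuous function. Then
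$$\mathrm E_PT_Q=S(P^A,Q^A)-\chi S(P,Q)=S(P^A,P^A)-\chi S(P,P)$$
does not depend on $Q$. Letting $P$ concentrate at $x$, neither does $T_Q(x)$. Taking $q$ constant near $x$ gives $T_Q(x)=0$. Finally, any $F$ is proportional near $x$ to a density in $\mathcal P$. □

It is convenient to replace densities by almost periodic functions, that is, uniform limits of trigonometric polynomials with arbitrary real frequencies. Such a function $G$ has a *mean* $M(G)$, which for a trigonometric polynomial is the constant term. The mean is unchanged by invertible linear changes of variable, and $G=0$ if $M(UG)=0$ for all trigonometric polynomials $U$.

Let $\mathcal F$ be the cone of smooth functions with positive infimum that are almost periodic together with all their derivatives. For $F,G\in\mathcal F$ define
$$D(F,G):=M\{F(s[G]-s[F])\},\qquad \Phi(F):=D(F,1)=-M(Fs[F]).$$

**Lemma 2.2.** *$D(F,G)\ge0$, with equality if and only if $s[F]=s[G]$.*

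*Proof.* Fix a density $\rho$ in $\mathcal P$. Let $P_\epsilon,Q_\epsilon\in\mathcal P$ have densities proportional to $\rho(\epsilon x)F(x)$ and $\rho(\epsilon x)G(x)$. As $\epsilon\to0$, their scores converge uniformly to $s[F]$ and $s[G]$. By the Riemann–Lebesgue lemma, the integral of an almost periodic function against $\epsilon^n\rho(\epsilon x)$ converges to its mean. Hence $d(P_\epsilon,Q_\epsilon)\to D(F,G)/M(F)$, proving the inequality.

If $D(F,G)=0$, then for any trigonometric polynomial $U$ and small real $t$,
$$0\le D(F+tU,G)+D(F,F+tU)=t\,M\{U(s[G]-s[F+tU])\}.$$
Dividing by $t$ and letting $t\to0$ from either side gives $M\{U(s[G]-s[F])\}=0$. So $s[F]=s[G]$. The converse is immediate. □

It follows that $\Phi(F)=\sup_G\{-M(Fs[G])\}$. Thus $\Phi(F)$ and
$$D(F,G)=\Phi(F)+M(Fs[G]) \tag{1}$$
are non-negative, positively homogeneous and subadditive in $F$.

**2.1. The cost of a frequency.** For $0\le t\le\frac12$, put
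$$J(t,\xi):=\Phi\{1+t\cos(\langle\xi,x\rangle+\theta)\}.$$
The mean here is an average over the phase, so $J$ does not depend on $\theta$ and is continuous. It is non-negative and convex in $t$, with $J(0,\xi)=0$, hence non-decreasing in $t$. Define the *cost* of $\xi$ by
$$w(\xi):=\min\{\lambda\ge2: J(1/\lambda,\xi)\le1\}.$$

**Lemma 2.3.**

(i) *$w$ is lower semicontinuous, and $w(\xi)\le C(1+|\xi|)^m$.*

(ii) *If $A$ is a symmetry, then $w(A^{\mathsf T}\xi)\le\max(1,\chi)\,w(\xi)$.*

(iii) *Suppose $u=\sum_j a_j\cos(\langle\xi_j,x\rangle+\theta_j)$ converges uniformly with all derivatives, and $\sum_j|a_j|w(\xi_j)\le c$, where $c>0$. Then $c+u\in\mathcal F$ and $\Phi(c+u)\le c$.*

*Proof.* (i) For $\lambda\ge2$ the set $\{w\le\lambda\}=\{J(1/\lambda,\cdot)\le1\}$ is closed. The bound follows from continuity of $s$ at $0$.

(ii) Lemma 2.1 gives $J(t,A^{\mathsf T}\xi)=\chi J(t,\xi)$. Now use convexity in $t$.

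(iii) Since $w\ge2$, we have $|u|\le c/2$. If the sum is finite, $c+u$ is a non-negative constant plus
$$\sum_j|a_j|w(\xi_j)\,\{1\pm w(\xi_j)^{-1}\cos(\langle\xi_j,x\rangle+\theta_j)\},$$
and subadditivity applies. The general case follows by continuity of $s$. □

For the Hyvärinen rule the cost grows linearly. We next show that a rule is entirely blind in a direction where the cost grows slowly. The method, approximation by staircases followed by lower semicontinuity, is a familiar one in the calculus of variations.

**Lemma 2.4.** *Let $\Xi_0$ be a subspace of frequencies, and let $\xi\notin\Xi_0$. Suppose that*
$$w(t\xi+\zeta)=O(|t|^{1/2})\quad\text{as }|t|\to\infty,\text{ for each }\zeta\in\Xi_0. \tag{2}$$
*Write $\tau=\langle\xi,x\rangle$. Then $s[f(\tau)R]=s[R]$ for every smooth positive periodic $f$, and every trigonometric polynomial $R\in\mathcal F$ with frequencies in $\Xi_0$.*

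*Proof.* Take linear coordinates $(\tau,x')$ in which $R$ depends only on $x'$. Let $e[f](\tau)$ be the mean over $x'$ of $fR\,(s[R]-s[fR])$. This depends only on $f$ and its first $m$ derivatives at $\tau$. It vanishes where $f$ is locally constant, and $e[cf]=c\,e[f]$ for $c>0$. If $f$ has period $\ell$, then
$$D(fR,R)=\ell^{-1}\int_0^\ell e[f]\,d\tau. \tag{3}$$

We first bound the contribution of a small, steep step. Fix a smooth $g:\mathbb R\to[0,1]$ of period 2, constant near each integer, with $g(0)=0$ and $g(1)=1$. For $0<\delta\le1\le\kappa$, put $f_{\delta,\kappa}(\tau):=1+\delta g(\kappa\tau)$. Call its restriction to $[0,1/\kappa]$ a *rise*, and its restriction to $[1/\kappa,2/\kappa]$ a *fall*.

The frequencies of $g(\kappa\tau)R$ are $\pi l\kappa\xi+\zeta$, with $l\in\mathbb Z$ and $\zeta$ in a finite subset of $\Xi_0$. Its coefficients do not depend on $\kappa$, and decrease rapidly in $l$. By (2) and Lemma 2.3(i), its expansion therefore has $\sum|a_j|w(\xi_j)\le C_1\kappa^{1/2}$. Put $c:=\frac12\inf R$, and suppose that
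$$C_1\delta\kappa^{1/2}\le c. \tag{4}$$
Write $f_{\delta,\kappa}R=(R-c)+\{c+\delta g(\kappa\tau)R\}$. Then (1) and Lemma 2.3(iii) give
$$D(f_{\delta,\kappa}R,R)\le\Phi(R-c)+c+2\sup|R\,s[R]|=:C_2 .$$
By (3), the integrals of $e$ over a rise and over a fall sum to at most $2C_2/\kappa$.

Now let $f$ have period $\ell$, and fix $\Lambda>\sup|(\log f)'|$. For an integer $K$ set $\log(1+\delta)=\Lambda\ell/K$ and $\kappa=K^{3/2}$. When $K$ is large, (4) holds, $\delta\le1$, and $1/\kappa\le\ell/K$.

Round each $f(i\ell/K)$ down to an integer power of $1+\delta$. Successive exponents differ by at most one. We can therefore join the rounded values by constant pieces and by translated multiples of rises and falls. This gives a smooth positive $f_K$ of period $\ell$, and $f_K\to f$ uniformly.

Each period has at most $K$ steps, with as many rises from any level as falls to it. Pairing them,
$$D(f_KR,R)\le \ell^{-1}K\,(\max f)\,2C_2/\kappa\to0 .$$
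On the other hand, since $D(f_KR,fR)\ge0$,
$$D(f_KR,R)\ge M\{f_KR\,(s[R]-s[fR])\}\to D(fR,R).$$
Thus $D(fR,R)=0$, and Lemma 2.2 applies. □

Split a system of linear coordinates into blocks $x=(x_+,x_-,x_0)$, of sizes $n_+\ge1$ and $n_-,n_0\ge0$. Let $\Xi_+,\Xi_-,\Xi_0$ be the corresponding spaces of frequencies. We call the splitting *null* for $S$ if (2) holds for every $\xi\in\Xi_+\cup\Xi_-$.

**Lemma 2.5.** *For a null splitting, and smooth $F_+,F_-,r$,*
$$s[\{F_+(x_+)+F_-(x_-)\}\,r(x_0)]=s[r(x_0)]$$
*wherever $F_++F_-$ and $r$ are positive.*

*Proof.* We may work at the origin, and only Taylor polynomials of degree $m$ matter. Powers of linear forms span the polynomials. So we may replace $F_++F_-$ by a finite sum $\sum_i f_i(\langle\xi_i,x\rangle)$ with $0\ne\xi_i\in\Xi_+\cup\Xi_-$. Sharing out the constant term makes each $f_i(0)>0$, and we may then take each $f_i$ positive and periodic.

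We may also replace $r$ by a trigonometric polynomial $R(x_0)$ in $\mathcal F$. To do so, first make $r$ positive and periodic, then approximate it in $C^m$, and finally correct the Taylor polynomial by adding a small trigonometric polynomial.

By Lemma 2.4 and subadditivity, $D(\sum f_iR,R)\le\sum D(f_iR,R)=0$. Now apply Lemma 2.2. □

## 3. Distinct densities with the same Bayes act

In the decision geometry of [2, § 4] the function $S(\cdot,P)$ is the Bayes act for $P$, and distinct distributions are assumed to have distinct Bayes acts. We show that a null splitting violates this assumption. Lemma 2.5 does not do so directly, since $F_+(x_+)+F_-(x_-)$ cannot be a density when both blocks are present.

**Lemma 3.1.** *Let $n_+,n_-\ge1$ and $\epsilon>0$. There are $P,Q\in\mathcal P$ on $\mathbb R^{n_+}\times\mathbb R^{n_-}$, at total variation distance greater than $1-\epsilon$, with the following property. Near each point, either $p/q$ is constant, or both $p$ and $q$ have the form $F_+(x_+)+F_-(x_-)$.*

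*Proof.* We use mixtures of smoothed boxes. Fix an integer $L\ge3$. For each index $i\ge1$ there are two boxes $k=(a_k,b_k)$, each of mass $m_k=2^{-i}$:
$$\text{the }\textit{wide}\text{ box }(2Li+1,\,2i),\qquad\text{the }\textit{tall}\text{ box }(2i,\,2Li+1).$$
The $a_k$ are distinct integers, as are the $b_k$. Take a smooth $\varphi:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[\frac12,\infty)$, and put
$$\psi_k:=\varphi(|x_+|-a_k)\,\varphi(|x_-|-b_k).$$

Write $l\succ k$ if $a_l>a_k$ and $b_l>b_k$. If $k$ has index $i$, these $l$ are the boxes of the same type with index above $i$, and those of the other type with index above $Li$. Hence
$$T_k:=\sum_{l\succ k}m_l=2^{-i}+2^{-Li}.$$

Consider the Markov chain that moves from $k$ to $l\succ k$ with probability $m_l/T_k$. Each move raises the index. So, starting from index $i$, the probability of ever changing type is at most $\sum_{j\ge i}2^{-(L-1)j}\le2^{2-L}$. Let $\pi_k$ be the probability that the chain started at $k$ is eventually always wide. Then $\pi_k\ge1-2^{2-L}$ for wide $k$, and $\pi_k\le2^{2-L}$ for tall $k$.

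By the Markov property, each of the sequences $g_k=2^{-L}+\pi_k$ and $g_k=2^{-L}+1-\pi_k$ satisfies
$$\sum_{l\succ k}g_lm_l=g_kT_k. \tag{5}$$
Reweighting in the manner of Doob's $h$-transform, put $F_g:=\sum_kg_km_k\psi_k$. Let $p$ and $q$ be proportional to $F_g$ for these two sequences respectively.

These densities belong to $\mathcal P$. On a bounded set all but finitely many $\psi_k$ equal $1$, so $F_g$ is smooth and positive. The boxes grow linearly and their masses decrease geometrically, so $F_g$ decays exponentially. If $k'$ is the next box of the same type as $k$, then $\psi_{k'}=1$ on the support of $\psi_k$, whence $m_k|\partial^\alpha\psi_k|\le C_\alpha m_{k'}\psi_{k'}$. Since $2^{-L}\le g_k\le2$, summing shows that $\partial^\alpha F_g/F_g$ is bounded.

Call the set where $|x_+|\in[a_k,a_k+\frac12]$ and $|x_-|\in[b_k,b_k+\frac12]$ the *corner* of $k$. Near a point in no corner, every $\psi_l$ depends on $x_+$ alone or on $x_-$ alone, so $F_g$ has the additive form. Near a point in the corner of $k$, each $\psi_l$ with $l\neq k$ equals $1$ if $l\succ k$, and $0$ otherwise. There, by (5),
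$$F_g=g_k\,(m_k\psi_k+T_k),$$
so $p/q$ is locally constant.

Finally let $L\to\infty$, and consider the first sequence $g$. The first wide box gives $\int F_g\ge cL$, with $c>0$ independent of $L$. On the set $\{|x_+|\le|x_-|\}$ the wide boxes contribute $O(1)$ to the integral, and the tall boxes $O(2^{-L}L^{n_-})$. Thus $P(|x_+|\le|x_-|)\to0$. In the same way $Q(|x_+|\ge|x_-|)\to0$. □

**Theorem 3.2.** *Given a splitting and $\epsilon>0$, there are $P,Q\in\mathcal P$, at total variation distance greater than $1-\epsilon$, such that $S(x,P)\equiv S(x,Q)$ for every proper rule for which the splitting is null.*

*Proof.* If $n_-\ge1$, take the densities of Lemma 3.1. If $n_-=0$, take two distant translates of a density in $x_+$. Multiply both by the same density $r(x_0)$, all factors being of class $\mathcal P$. Where their ratio is locally constant the scores agree, because $s[cF]=s[F]$. Elsewhere both scores equal $s[r]$, by Lemma 2.5. □

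Contrast this with the known blindness of score matching to the weights of components with disjoint supports [12]. Our densities are everywhere positive, and the Hyvärinen rule does distinguish them.

## 4. Exact symmetries

For positive results we use a known construction. Let $\mathcal B$ be a space of constant-coefficient differential operators without constant term, of order at most $k$, with basis $B_1,\dots,B_r$. Define $y_Q(x)\in\mathcal B^*$ by $B\mapsto Bq(x)/q(x)$. Let $\phi$ be a strictly convex $C^{k+1}$ function on $\mathcal B^*$, with $\phi(0)=0$ and partial derivatives $\phi_i$. With $B_i^*$ the formal adjoint,
$$S(\cdot,Q):=\sum_i\Big\{\frac{B_iq}{q}\,\phi_i(y_Q)-B_i^*\big(\phi_i(y_Q)\big)\Big\}-\phi(y_Q) \tag{6}$$
is a rule of order $2k$. Integration by parts gives
$$d(P,Q)=\mathrm E_P\{\phi(y_P)-\phi(y_Q)-\langle\nabla\phi(y_Q),y_P-y_Q\rangle\}\ge0 .$$
For quadratic $\phi$ this is the generalised score matching of Lyu [10]; for other $\phi$ see [6, 11].

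Identify a vector $v$ with the derivative $\partial_v$, so that operators are polynomials in vectors. A matrix $A$ extends to an automorphism $A_*$ of these polynomials, and $B(F\circ A)=\{(A_*B)F\}\circ A$. Hence $A$ is a symmetry of (6), with multiplier $\chi$, whenever
$$A_*\mathcal B=\mathcal B\quad\text{and}\quad\phi(y\circ A_*)\equiv\chi\,\phi(y). \tag{7}$$

To check strict propriety, suppose $d(P,Q)=0$ and put $h:=p/q$. Then
$$B(hq)=h\,Bq\qquad(B\in\mathcal B). \tag{8}$$
We must show that $W:=\{v:\partial_vh\equiv0\}$ is all of $\mathbb R^n$. Any vector lying in $\mathcal B$ lies in $W$. Further,
$$\text{if }0\ne e\in W,\ j\ge1\text{ and }(\partial_vh)\,\partial_e^{\,j}q\equiv0,\text{ then }v\in W. \tag{9}$$
Indeed, $\partial_vh$ is constant on each line parallel to $e$. If it were non-zero on such a line, $q$ would be a polynomial there, whereas $q$ is positive and tends to zero.

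Write the Jordan decomposition of an invertible matrix as $A=A_se^N$. Here $A_s$ is diagonalisable over $\mathbb C$ and commutes with the *nilpotent part* $N$.

**Theorem 4.1.** *An invertible matrix $A$ is an exact symmetry of some strictly proper rule if and only if all its eigenvalues have modulus one and $\operatorname{rank}N\ne1$.*

*When this condition fails, for each $\epsilon>0$ there are $P,Q\in\mathcal P$, at total variation distance greater than $1-\epsilon$, that receive identical scores from every proper rule having $A$ as an exact symmetry.*

*Proof. Necessity.* Let $A$ be an exact symmetry of a proper rule. By Lemma 2.3,
$$w(\eta)\le C\{1+|(A^{\mathsf T})^j\eta|\}^m\qquad(j\in\mathbb Z). \tag{10}$$
By Theorem 3.2, it is enough to find a null splitting that depends only on $A$.

Suppose some eigenvalue is off the unit circle. Replacing $A$ by $A^{-1}$ if need be, it has modulus above one. Let $\Xi_+,\Xi_-,\Xi_0$ be the spectral subspaces of $A^{\mathsf T}$ for moduli above, below and equal to one. For $\xi\in\Xi_\pm$ and large $|t|$, some $j$ with $|j|=O(\log|t|)$ makes $|(A^{\mathsf T})^jt\xi|\le1$. For $\zeta\in\Xi_0$, $|(A^{\mathsf T})^j\zeta|$ grows at most polynomially in $|j|$. So (10) bounds $w(t\xi+\zeta)$ by a power of $\log|t|$, and the splitting is null.

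Suppose instead that all eigenvalues have modulus one and $N$ has rank one. Then the powers of $A_s$ are bounded, and $Nx=\langle\xi,x\rangle v$ for non-zero $\xi,v$ with $\langle\xi,v\rangle=0$. For any frequency $\zeta$,
$$(A^{\mathsf T})^j(t\xi+\zeta)=(A_s^{\mathsf T})^j\{(t+j\langle\zeta,v\rangle)\xi+\zeta\}.$$
If $\langle\zeta,v\rangle\ne0$, choose $j$ with $|t+j\langle\zeta,v\rangle|\le|\langle\zeta,v\rangle|$. Then (10) gives $w(t\xi+\zeta)\le C'(1+|\zeta|)^m$, with $C'$ independent of $t$ and $\zeta$. By lower semicontinuity the same bound holds when $\langle\zeta,v\rangle=0$. So $\Xi_+=\mathbb R\xi$, $\Xi_-=0$ and any complement $\Xi_0$ give a null splitting.

*Sufficiency.* Extend $N$ to a derivation of the polynomials in vectors. Let $\mathcal B$ consist of those polynomials without constant term, of degree at most $n$, that $N$ annihilates. Then $A_*$ preserves $\mathcal B$ and agrees on it with $(A_s)_*$, whose positive and negative powers are bounded. So (7) holds, with $\chi=1$, for some positive definite quadratic $\phi$.

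Assume (8). Then $\ker N\subseteq W$, which settles the case $N=0$. For $\operatorname{rank}N\ge2$, we first find a vector $e_2\in W$ such that $e_1:=Ne_2$ is a non-zero element of $\ker N$.

If $N^2\ne0$, choose $e_3$ with $N^2e_3\ne0=N^3e_3$, and put $e_2:=Ne_3$. Then $B=e_2^2-2e_1e_3$ lies in $\mathcal B$. With $l:=\log h$ and $\partial_i:=\partial_{e_i}$, (8) reads
$$0=q\,Bp-p\,Bq=\partial_2(pq\,\partial_2l)-\partial_1(pq\,\partial_3l)-\partial_3(pq\,\partial_1l).$$
Multiply by $l$, which grows at most linearly, and integrate by parts. Since $\partial_1l=0$, we get $\int pq\,(\partial_2l)^2=0$. Thus $e_2\in W$.

If $N^2=0$, choose $e_2,f_2$ such that $e_1:=Ne_2$ and $f_1:=Nf_2$ are independent. Then $e_1f_2-f_1e_2\in\mathcal B$, and (8) reads
$$(\partial_{f_2}h)\,\partial_{e_1}q-(\partial_{e_2}h)\,\partial_{f_1}q=0 .$$
The two coefficients are constant on each plane parallel to $e_1$ and $f_1$. They must vanish, since $q$ is constant on no line. Again $e_2\in W$.

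Now let $k\ge2$ be least with $N^k=0$, so that $k\le n$. For any vector $v$ put
$$B_v:=\sum_{j=0}^{k-1}\frac{(-1)^j}{j!}\,e_1^{k-1-j}e_2^{\,j}\,(N^jv).$$
This is the Dixmier map [5, Chapter 1] with its denominator cleared. On applying $N$ the sum telescopes to zero, so $B_v\in\mathcal B$.

Suppose $\ker N^i\subseteq W$ and $v\in\ker N^{i+1}$. Every factor in $B_v$ then lies in $W$, except possibly $v$ itself in the term $j=0$. Thus (8) reduces to $(\partial_vh)\,\partial_{e_1}^{k-1}q=0$, and $v\in W$ by (9). By induction $W=\mathbb R^n$, so $P=Q$. □

**4.1. A rule without a metric.** On $\mathbb R^3$ put $B:=\partial_2^2-2\partial_1\partial_3$. Then (6) gives the fourth-order rule
$$S(\cdot,Q)=\Big(\frac{\partial_1q}{q}\Big)^2+2\,\partial_1\Big(\frac{\partial_1q}{q}\Big)+\Big(\frac{Bq}{q}\Big)^2-2B\Big(\frac{Bq}{q}\Big).$$
If its divergence vanishes, the proof above gives $\partial_1h=\partial_2h=0$. Then (8) becomes $(\partial_3h)\,\partial_1q=0$, so the rule is strictly proper by (9). Its exact symmetries include
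$$x\mapsto(x_1+tx_2+\tfrac12t^2x_3,\ x_2+tx_3,\ x_3)\qquad(t\in\mathbb R).$$
For $t\ne0$ this map fixes the origin and has unbounded powers. It therefore preserves no Riemannian metric, flat or otherwise.

## 5. Groups of symmetries

A matrix group is *completely reducible* if $\mathbb R^n$ is a direct sum of irreducible invariant subspaces. By Clifford's theorem [1], a normal subgroup of such a group is again completely reducible. We also need a classical argument of Burnside.

**Lemma 5.1.** *A completely reducible group, all of whose eigenvalues have modulus one, preserves an inner product.*

*Proof.* The algebra spanned by the group is semisimple. The kernel of the form $\operatorname{tr}(XY)$ on it is an ideal of nilpotent matrices, hence zero. Choose a basis $(A_i)$ of the algebra from the group. The numbers $\operatorname{tr}(AA_i)$ are then linear coordinates on the algebra, and are bounded by $n$ on the group. So the group has compact closure, over which we average any inner product. □

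**Theorem 5.2.** *Let $\Gamma$ be a completely reducible group of $n\times n$ matrices.*

(i) *Some strictly proper rule has every element of $\Gamma$ as an exact symmetry if and only if $\Gamma$ preserves an inner product.*

(ii) *Some strictly proper rule has every element of $\Gamma$ as a symmetry if and only if there are an inner product, an orthogonal decomposition $\mathbb R^n=\bigoplus V_i$ into invariant subspaces, and real numbers $\lambda_i$, such that each $A\in\Gamma$ acts on $V_i$ as $e^{t\lambda_i}$ times an isometry, with $t=t(A)$ independent of $i$.*

*Proof.* (i) Necessity follows from Theorem 4.1 and Lemma 5.1. The Hyvärinen rule gives sufficiency.

(ii) *Necessity.* The multiplier $\chi$ is a homomorphism. By Clifford's theorem and (i), its kernel is bounded, and so the commutators of $\Gamma$ are bounded. Hence, for $A,A'\in\Gamma$, the matrices $A^jA'A^{-j}$ $(j\in\mathbb Z)$ are bounded.

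The spectral subspace of $A$ for modulus $\rho$ consists of those $v$ with $|A^jv|=O(\rho^j|j|^n)$ as $j\to\pm\infty$. It is therefore preserved by every $A'$.

Decompose $\mathbb R^n$ into irreducible subspaces $V_i$. On $V_i$ all eigenvalues of $A$ must then have the same modulus $e^{\mu_i(A)}$. Taking determinants shows that $\mu_i$ is additive. Apply Lemma 5.1 to the group $\{e^{-\mu_i(A)}A|_{V_i}\}$, and declare the $V_i$ orthogonal. Then $A$ acts on $V_i$ as $e^{\mu_i(A)}$ times an isometry. It remains to show that the vectors $\mu(A):=(\mu_i(A))_i$ lie on one line through the origin.

Suppose $\mu(A)$ and $\mu(A')$ are independent. Choose real $(a,b)\ne(0,0)$ with $a\log\chi(A)+b\log\chi(A')=0$, and put $\nu:=a\mu(A)+b\mu(A')\neq0$. Changing signs if need be, some $\nu_i>0$. For real $\sigma$ put
$$A_\sigma:=A^{\lfloor\sigma a\rfloor}(A')^{\lfloor\sigma b\rfloor}.$$
Then $\log\chi(A_\sigma)$ is bounded, and $A_\sigma$ acts on $V_i$ as $e^{\sigma\nu_i+O(1)}$ times an isometry. By Lemma 2.3,
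$$w(\eta)\le C(1+|A_\sigma^{\mathsf T}\eta|)^m$$
uniformly in $\sigma$. Split the coordinates according to the sign of $\nu_i$. For $\xi\in\Xi_\pm$ and $\zeta\in\Xi_0$, letting $\sigma\to\mp\infty$ shows that $w(t\xi+\zeta)$ is bounded in $t$. The splitting is thus null, and Theorem 3.2 contradicts strict propriety.

*Sufficiency.* If every $\lambda_i=0$, use (i). Otherwise we may suppose $\lambda_1>0$. Put $\mathcal B_1:=V_1$ and $\omega_1:=\lambda_1$. Choose $k\ge1$ such that $\omega_i:=k\lambda_1+\lambda_i>0$ for all $i\ne1$. For these $i$, let $\mathcal B_i$ be spanned by the products of $k$ vectors from $V_1$ with one from $V_i$.

In the Euclidean norms induced by the inner product, $A_*$ acts on $\mathcal B_i$ as $e^{t\omega_i}$ times an isometry. Take
$$\mathcal B:=\bigoplus_i\mathcal B_i,\qquad\phi(y):=\sum_i|y_i|^{\gamma/\omega_i},$$
where $y_i$ is the restriction of $y$ to $\mathcal B_i$, and $\gamma$ is so large that every exponent exceeds $k+2$. Then $\phi$ is strictly convex and $C^{k+2}$, and (7) holds with $\chi=e^{\gamma t}$.

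Under (8) we have $V_1\subseteq W$. For $0\ne e\in V_1$ and $v\in V_i$ $(i\neq1)$, the operator $e^kv$ gives $(\partial_vh)\,\partial_e^kq=0$. So $v\in W$ by (9), and the rule is strictly proper. □

**Corollary 5.3.** *Let $n\ge2$. No strictly proper rule has among its symmetries any one of the following groups:*

(a) *the changes of unit $\operatorname{diag}(a,b,1,\dots,1)$, with $a,b>0$;*

(b) *the linear isometries of a non-degenerate indefinite quadratic form;*

(c) *the matrices of determinant one.*

*Proof.* All three groups are completely reducible. Under the condition of Theorem 5.2(ii), all elements with $t\ne0$ have the same number of eigenvalues off the unit circle. This excludes (a). An irreducible group satisfying that condition consists of similarities, so it is bounded if its determinants are $\pm1$. This excludes (b) and (c). □

Part (a) is sharp: by Theorem 5.2, every one-parameter group $\operatorname{diag}(e^{t\lambda_1},\dots,e^{t\lambda_n})$ of changes of unit can be accommodated.

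**5.1. Normal models.** The obstruction need not be visible in the usual models. Let $G$ be symmetric and invertible, of any signature, and put $\Box:=\sum G_{ij}\partial_i\partial_j$. Take $B_1=\Box$, $B_2=\Box^2$ and $\phi(y)=y_1^4+y_2^2$ in (6). This proper rule has every isometry of $G^{-1}$ as an exact symmetry. When $\Box=\partial_1\partial_2$ on $\mathbb R^2$, all changes of unit are symmetries.

The formula for its divergence also holds for non-singular normal distributions, and it separates any two of them. For mean $\mu$ and concentration matrix $K$,
$$V:=\Box q/q=(x-\mu)^{\mathsf T}KGK(x-\mu)-\operatorname{tr}(GK),$$
$$\Box^2q/q=\Box V+V^2-4(x-\mu)^{\mathsf T}KGKGK(x-\mu).$$
These functions determine $\mu$, $KGK$ and $KGKGK$, and hence $K$. Yet for indefinite $G$ the rule is not strictly proper, by Corollary 5.3.

We remark that locality, translation invariance and freedom from the normalising constant all matter in Corollary 5.3. The logarithmic score has full affine symmetry, but needs the normalising constant. The pseudospherical scores have it too [9], but are not local. The rule of [8] on the positive orthant respects all changes of unit, but depends on the choice of origin.

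For a group of exact symmetries that is not completely reducible, Theorem 4.1 still constrains each element, and § 4.1 shows that the group can be unbounded. We have not determined which such groups occur.
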